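# When is a Directional Test an $F$-test?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Directional tests are known to reproduce several classical $F$-tests. We prove converses. Consider independent multivariate normal regressions with unrestricted covariance matrices, each having more observations than responses and covariates together. We find all hypotheses, linear in the canonical parameter, for which the directional $p$-value is a function of the likelihood ratio statistic, and show that it is then the $p$-value of an exact $F$-test. In normal nonlinear regression with an analytic embedded mean surface, the directional test agrees locally with the extra sum of squares $F$-test if that surface is a right cylinder over the null surface. When the residual degrees of freedom exceed the number of nuisance regression parameters, this condition is necessary for agreement with any of the three usual $F$-tests.

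**Keywords:** directional tests; $F$-test; multivariate normal distribution; nonlinear regression; tangent exponential model

## 1 Introduction

### 1.1 Models and testing

Many hypotheses in normal theory impose several restrictions at once, on regression coefficients, on covariances, or on both. Suppose that a hypothesis $H_0$ imposes $d$ restrictions on the parameter $\theta$ of a model with log-likelihood $\ell$. Write $\hat\theta$ and $\tilde\theta$ for the unconstrained and constrained maximum likelihood estimates. The likelihood ratio statistic is $w=2\{\ell(\hat\theta)-\ell(\tilde\theta)\}$.

Usually $w$ is referred to a $\chi^2_d$ approximation. In a few problems, including the linear model and Hotelling's test, there are constants $m$ and $\nu$ for which $(\nu/d)(e^{w/m}-1)$ has exactly an $F_{d,\nu}$ distribution. We denote the distribution function of $F_{d,\nu}$ by $G_{d,\nu}$.

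### 1.2 Directional testing

Directional tests originate with Fraser and Massam (1985) and Skovgaard (1988). We use the version of Davison et al. (2014) and Fraser et al. (2016). In an exponential family with canonical parameter $\varphi$, let $U^0$ be the observed sufficient statistic and $\tilde U$ its expectation under $\tilde\theta$. On the line $U(t)=\tilde U+t(U^0-\tilde U)$, put

$$h(t)=e^{-w(t)/2}\,|J_{\varphi\varphi}(t)|^{-1/2}\,|\tilde J(t)|^{1/2}.\tag{1}$$

Here $w(t)$ is the likelihood ratio statistic for $U(t)$, and $J_{\varphi\varphi}(t)$ is the observed information at the corresponding unconstrained estimate. The matrix $\tilde J(t)$ is the observed information for the nuisance parameter at $\tilde\theta$. It is constant in $t$ when $H_0$ is linear in $\varphi$. The directional $p$-value is

$$p_{\rm dir}=\frac{\int_1^{t_{\max}}t^{d-1}h(t)\,dt}{\int_0^{t_{\max}}t^{d-1}h(t)\,dt},\tag{2}$$

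where $t_{\max}$ is the supremum of the values of $t$ at which the estimate exists. We exclude the null set of data with $U^0=\tilde U$.

McCormack et al. (2018) evaluated (2) for linear regression, for a multivariate normal mean, and for two comparisons of scale, and obtained $F$ probabilities each time. Their first two results rest on a beta integral that we shall also use: if $h(t)\propto(1-Rt^2)^{\nu/2-1}$ and $t_{\max}=R^{-1/2}$, then

$$p_{\rm dir}=1-G_{d,\nu}\Big(\frac\nu d\,\frac R{1-R}\Big).\tag{3}$$

In their §4 they left open whether the directional test in nonlinear regression equals the $F$-test obtained by linearizing the mean surface.

Later work showed that $p_{\rm dir}$ is exactly uniform for several multivariate normal hypotheses (Huang et al., 2022), for chordal graphical models (Di Caterina et al., 2021), and for one-way multivariate analysis of variance (Huang et al., 2024). The last paper also identifies the two-sample directional test with Hotelling's test. These results give sufficient conditions, and we know of no converse to the $F$-test identities.

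In §2 we give a necessary and sufficient condition covering every hypothesis that is linear in the canonical parameter of independent normal regressions. The covariance matrices are unrestricted, and each sample size exceeds the number of responses and covariates. In §3 we answer the nonlinear regression question: the tests differ in general. For analytic mean surfaces, and under a mild bound on the number of nuisance parameters, we identify the surfaces for which they agree locally. The converse arguments are in the Supporting Information.

## 2 Inference in multivariate normal regression

### 2.1 Linear hypotheses

For independent groups $r=1,\dots,g$, let $Y_r$ be an $n_r\times q_r$ matrix with mean $X_rB_r$ and independent normal rows having concentration matrix $\Lambda_r$. The fixed design $X_r$ has full column rank $p_r\ge0$. Put $k_r=p_r+q_r$, and assume throughout this section that $n_r>k_r$. Let $M$ and $\Phi$ be block diagonal, with blocks

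$$M_r=\begin{pmatrix}X_r^TX_r&X_r^TY_r\\Y_r^TX_r&Y_r^TY_r\end{pmatrix},\qquad \Phi_r=\begin{pmatrix}0&-B_r\Lambda_r\\-\Lambda_rB_r^T&\Lambda_r\end{pmatrix}.$$

The log-likelihood is $-\operatorname{tr}(\Phi M)/2$ plus a function of $\Phi$, so $\Phi$ is the canonical parameter.

Call the leading $p_r\times p_r$ submatrix of the $r$th block its *corner*. Let $\mathcal S$ be the space of symmetric block diagonal matrices with zero corners. The sample space $\mathcal U$ of $M$ consists of the positive definite block diagonal matrices with corners $X_r^TX_r$. Every linear hypothesis can be written

$$H_0:\ \operatorname{tr}(A\Phi)=c(A)\quad\text{for all }A\in\mathcal A,\tag{4}$$

where $\mathcal A\subset\mathcal S$ is a subspace of dimension $d\ge1$ and $c$ is a linear functional. We assume that some parameter value satisfies (4).

The log-likelihood is strictly concave with compact upper level sets, so the constrained estimate exists and is unique. Its fitted value $\tilde M$ satisfies $M-\tilde M\in\mathcal A$. The convex set $(M+\mathcal A)\cap\mathcal U$, which we call a *slice*, therefore consists of the data that share one constrained estimate. We call $\tilde M$ its *centre*.

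The maximized log-likelihood is $-\sum_r(n_r/2)\log|M_r|$ plus a constant. Hence at $\tilde M+A$,

$$w=c(A)-\sum_r n_r\log\{|\tilde M_r+A_r|/|\tilde M_r|\}.$$

Let $a_i$ be the nonzero eigenvalues of $\tilde M^{-1}A$, with multiplicity. We write $n_i$ and $k_i$ for the values of $n_r$ and $k_r$ in the group to which $a_i$ belongs. Since $w$ is minimized at the centre,

$$c(A)=\sum_i n_ia_i,\qquad w(t)=\sum_i n_i\{ta_i-\log(1+ta_i)\}.\tag{5}$$

In one group, the map $Y\mapsto XB+Y\Lambda^{-1/2}$ acts affinely on $(X^TY,Y^TY)$ with determinant $|\Lambda|^{-(k+1)/2}$. The information is the covariance matrix of the sufficient statistic, so its determinant is proportional to $|\Lambda|^{-(k+1)}$. Also $|\hat\Lambda|^{-1}\propto|M|$. Thus (1) becomes

$$h(t)\propto e^{-w(t)/2}\prod_i(1+ta_i)^{-(k_i+1)/2}=e^{-tc(A)/2}\prod_i(1+ta_i)^{(n_i-k_i-1)/2}.\tag{6}$$

By the normal and Wishart laws of the estimates, $M$ has density proportional to $e^{-\operatorname{tr}(\Phi M)/2}\prod_r|M_r|^{(n_r-k_r-1)/2}$. So (6) is the exact null density on the slice, and $p_{\rm dir}$ is exactly uniform under $H_0$. This is the argument of Huang et al. (2022).

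### 2.2 Equivalence with the $F$-test

**Theorem 1.** *Suppose that $n_r>k_r$ for every $r$. For a hypothesis (4), the following are equivalent.*

*(a) On each slice, $p_{\rm dir}$ is a function of $w$. The function may depend on the slice.*

*(b) There are constants $m,\nu>0$ such that, for all data,*
$$p_{\rm dir}=1-G_{d,\nu}\{(\nu/d)(e^{w/m}-1)\}.$$

*(c) The functional $c$ is zero, and $\mathcal A$ has one of three forms:*

- *(i) it involves one group and equals $\{uv^T+vu^T:v\in V\}$, where $V$ is a $d$-dimensional subspace and $u\notin V$;*
- *(ii) it involves one group and is spanned by $uu^T-vv^T$ and $uv^T+vu^T$, where $u,v$ are linearly independent;*
- *(iii) it is spanned by $uu^T\oplus(-vv^T)$, with $u,v\ne0$, on two groups that have equal $n_r$ and equal $k_r$.*

*In case (c), statement (b) holds with $m=n_r$ and $\nu=n_r-k_r+1$ for a group $r$ involved, and the argument of $G_{d,\nu}$ has exactly the $F_{d,\nu}$ null distribution. When $g=1$, condition (c) says that $c=0$ and every matrix in $\mathcal A$ has rank at most two.*

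Clearly (b) implies (a). Under (c), each nonzero $A\in\mathcal A$ has rank two, and (5) forces its two eigenvalues $a_i$ to be $\pm a$. Then

$$w=-n_r\log(1-a^2),\qquad h(t)\propto(1-a^2t^2)^{\nu/2-1}.$$

Now (3) gives (b), and uniformity of $p_{\rm dir}$ gives the null distribution. The implication from (a) to (c), and the final sentence of the theorem, are proved in §S.1.

By (6) and dominated convergence, $p_{\rm dir}$ is continuous in the data. When (c) fails, the identity in (b) therefore fails on an open set, whatever the constants.

### 2.3 Tests for means and covariance matrices

Take $g=1$. A hypothesis of type (i) states that $v^T\Phi u=0$ for all $v\in V$.

- With $q=1$, $u=(0,1)$ and $V=\{(C^Tz,\psi^Tz):z\in\mathbb R^d\}$, it is $C\beta=\psi$, and $\nu=n-p$.
- With $X$ a column of ones, $u=(1,\psi)$ and $V=\{(0,z):z\in\mathbb R^q\}$, it is $\mu=\psi$, and $\nu=n-q$.

These are the two location results of McCormack et al. (2018). Restricting $z$ to a coordinate subspace in the second gives Rao's test for additional information.

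The theorem also decides the standard covariance hypotheses. For samples with unknown means, the table shows when (b) holds. The $F$ distributions themselves are classical (Anderson, 2003).

| Hypothesis | (b) holds if and only if | Distribution |
|---|---|---|
| $\Lambda_{ij}=0$ for $d$ given pairs $i\ne j$ | the pairs have a common index | $F_{d,n-q}$ |
| Independence of two complementary blocks | one block is a single variable | $F_{q-1,n-q}$ |
| Sphericity, $q\ge2$ | $q=2$ | $F_{2,n-2}$ |
| Equal covariance matrices, $g\ge2$ | $g=2$, $q=1$, $n_1=n_2$ | $F_{1,n_1-1}$ |
| Specified covariance matrix | never | |

In the first row, pairs with no common index include either two disjoint pairs or a triangle, and these give matrices of rank four or three. The second row is a special case of the first. For sphericity, $\mathcal A$ consists of the traceless matrices on the response coordinates. For equality, it consists of the tuples of such symmetric matrices, without the trace restriction, that sum to zero. In the last row $c\ne0$.

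### 2.4 Comparison of two scales

Suppose that $c=0$ and $\mathcal A$ is as in (iii), but with no restriction on $n_r$ and $k_r$. Put $\nu_r=n_r-k_r+1$. By (5) and (6), the variable $n_1(1+ta_1)/(n_1+n_2)$ has a beta density with parameters $\nu_1/2$ and $\nu_2/2$. Hence $p_{\rm dir}$ is an $F_{\nu_1,\nu_2}$ tail probability, divided by the probability of the observed side of the centre.

This includes both scale examples of McCormack et al. (2018), because $n$ exponential observations have the likelihood of $2n$ centred normal observations. In unbalanced cases $p_{\rm dir}$ depends on the side as well as on $w$. Allowing this dependence produces no further examples with $d=1$ and $c=0$.

**Proposition 1.** *Let $c=0$ and let $\mathcal A$ be spanned by one matrix $A$. Give $w^{1/2}$ the sign of $t$ in $M=\tilde M+tA$. Then $p_{\rm dir}$ is a function of this signed root, the same on all slices, if and only if $A$ has rank two.*

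Sufficiency follows from §2.2 and the calculation above. Necessity is proved in §S.1.3.

### 2.5 Hypotheses on a margin

A hypothesis on some of the responses is generally nonlinear in $\Phi$, and the last factor of (1) then matters. Take $g=1$ and split $Y=(Y_{(1)},Y_{(2)})$ into $q_1$ and $q_2$ columns.

**Proposition 2.** *If $H_0$ has the form (4) in the model for $Y_{(1)}$ alone, then $w$ and $p_{\rm dir}$ are the same in that model and in the full model.*

*Proof.* Let $\Theta$ and $\Lambda_{2\cdot1}$ be the coefficients and concentration matrix in the regression of $Y_{(2)}$ on $(X,Y_{(1)})$. They are unrestricted by $H_0$, so their two estimates agree. Consequently

$$M(t)=\Gamma^T\{M_{(1)}(t)\oplus n\hat\Lambda_{2\cdot1}^{-1}\}\Gamma,\qquad\Gamma=\begin{pmatrix}I&\hat\Theta\\0&I\end{pmatrix},$$

where $M_{(1)}(t)$ is the line in the marginal model. The two models thus have the same $w(t)$ and $t_{\max}$, and $|M(t)|\propto|M_{(1)}(t)|$. The factor $|J_{\varphi\varphi}|^{-1/2}$ in the full model has the additional term $|M_{(1)}(t)|^{-q_2/2}$.

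The nuisance information is block diagonal, and its only nonconstant block is $\hat\Lambda_{2\cdot1}\otimes M_{(1)}(t)$, which belongs to $\Theta$. It contributes $|M_{(1)}(t)|^{q_2/2}$, so the two terms cancel. ∎

**Corollary 1.** *Let $n>p+q$, let $C$ have full row rank $s$, and let $D$ have full column rank $q_1$. For the hypothesis $CBD=\Psi$, statement (b) of Theorem 1 holds if and only if $\min(s,q_1)=1$. It then holds with $d=sq_1$, $m=n$ and $\nu=n-p-q_1+1$.*

*Proof.* Pass to the margin $YD$ and subtract a fixed mean to make $\Psi=0$. Then $c=0$, and the members of $\mathcal A$ have zero diagonal blocks and off-diagonal block $C^TZ$, with $Z$ an arbitrary $s\times q_1$ matrix. Their rank is twice that of $Z$. ∎

## 3 Inference in nonlinear regression

### 3.1 The density on the line

Let $y\sim N_n\{\eta(\beta),\tau^{-1}I\}$, where $\tau$ is unknown, $\beta=(\psi,\lambda)$ ranges over an open subset of $\mathbb R^p$, and $\nu=n-p\ge1$. We test $\psi=\psi_0$, where $\psi$ has dimension $d$. Assume that $\eta$ is a real-analytic embedding, with image $\mathcal M$. Let $\mathcal M_0$ be the image of the null hypothesis, and write $X=\partial\eta/\partial\beta^T$.

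At $\tilde\eta\in\mathcal M_0$, let $T$ and $T_0$ be the tangent spaces of $\mathcal M$ and $\mathcal M_0$. Define $W$ and $N$ by the orthogonal decompositions $T=T_0\oplus W$ and $\mathbb R^n=T\oplus N$. Data with constrained fit $\tilde\eta$ have the form

$$y=\tilde\eta+x+e,\qquad x\in W,\quad e\in N.$$

The directional test applies (1) in the tangent exponential model (Fraser et al., 2016; Davison and Reid, 2022). For scalar parameters of interest in regression, that model was used by Fraser et al. (1999). Let the columns of $V$ be an orthonormal basis of the space $\mathcal V$ spanned by $\hat X$ and $y-\hat\eta$. The canonical parameter is $\varphi=\tau V^T(\eta-y)$, and the log-likelihood tilted by $v\in\mathcal V$ is

$$\frac n2\log\tau-\frac\tau2\{\|y-\eta\|^2+2v^T(y-\eta)\}.$$

The constrained estimate solves the full score equations when

$$v\in\mathcal V,\qquad y+v-\tilde\eta\perp T,\qquad v\perp y-\tilde\eta.\tag{7}$$

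For this $v$, the directional line consists of the tilts $(1-t)v$. Put $z_t=y+(1-t)v$. The fitted mean $\eta_t$ is the point of $\mathcal M$ nearest to $z_t$, and the fitted precision is $n/S(t)$, where

$$S(t)=\|z_t-\eta_t\|^2-(1-t)^2\|v\|^2.$$

The function $S$ is a minimum of affine functions of $t$, so it is concave. Its positive zero is $t_{\max}$.

Let $L_t$ be the Hessian of $\|z_t-\eta\|^2/2$ on $\mathcal M$ at $\eta_t$, and let $L^0_t$ be its Hessian on $\mathcal M_0$ at $\tilde\eta$. Put $K_t=|\det V^T(X_t,\,y-\eta_t)|$, with $X_t$ evaluated at $\eta_t$. At the fitted value, the information for $(\beta,\tau)$ has determinant proportional to $\tau^{p-2}|L_t|$, and the Jacobian of $\varphi$ is $\tau^pK_t$. Moreover $e^{-w(t)/2}\propto S(t)^{n/2}$ and $|\tilde J(t)|\propto|L_t^0|$. Therefore

$$h(t)\propto S(t)^{\nu/2-1}\,K_t\,|L_t|^{-1/2}\,|L_t^0|^{1/2}.\tag{8}$$

Changing coordinates on either surface multiplies (8) by a constant. Because $\eta$ is an embedding, points close to $\mathcal M_0$ have unique nearest points on both surfaces, and these vary analytically.

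### 3.2 Comparison with the usual $F$-tests

Three statistics are in common use (Seber and Wild, 1989):

$$F_0=\frac\nu d\frac{\|x\|^2}{\|e\|^2},\qquad F_1=\frac\nu d\,\frac{\mathrm{RSS}_0-\mathrm{RSS}_1}{\mathrm{RSS}_1},\qquad F_2=\frac\nu d\,\frac{\|\hat P\hat X_\psi(\hat\psi-\psi_0)\|^2}{\mathrm{RSS}_1}.$$

Here $\mathrm{RSS}_0$ and $\mathrm{RSS}_1$ are the constrained and unconstrained residual sums of squares, and $\hat P$ projects orthogonally to the columns of $\hat X_\lambda$. The score form $F_0$ and the Wald form $F_2$ come from the tangent planes at $\tilde\beta$ and $\hat\beta$.

We say that the directional test *agrees with $F_j$ at* $\eta_0\in\mathcal M_0$ if, for some $\delta_0>0$,

$$p_{\rm dir}=1-G_{d,\nu}(F_j)\quad\text{whenever }\|\tilde\eta-\eta_0\|<\delta_0\text{ and }0<\|x\|\le\|e\|<\delta_0.$$

We call $\mathcal M$ a *right cylinder over* $\mathcal M_0$ near $\eta_0$ if $W$ is a fixed subspace there and $\mathcal M$ coincides locally with $\mathcal M_0+W$.

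**Theorem 2.** *Let $\eta$ be a real-analytic embedding and let $\eta_0\in\mathcal M_0$.*

*(a) If $\mathcal M$ is a right cylinder over $\mathcal M_0$ near $\eta_0$, the directional test agrees with $F_0$ and $F_1$ at $\eta_0$. It also agrees with $F_2$ if $\psi-\psi_0$ is a linear function of the $W$ coordinate on the cylinder.*

*(b) Suppose that $n-p>p-d$. If the directional test agrees at $\eta_0$ with any one of $F_0,F_1,F_2$, then $\mathcal M$ is a right cylinder over $\mathcal M_0$ near $\eta_0$.*

To prove (a), note that $\hat\eta=\tilde\eta+x$ and $\mathcal V=T\oplus\langle e\rangle$. The solution of (7) is $v=-x+e\|x\|^2/\|e\|^2$, so

$$z_t=\tilde\eta+tx+\{1+(1-t)\|x\|^2/\|e\|^2\}e.$$

For $t^2\le1+\|e\|^2/\|x\|^2$, this point lies within a fixed multiple of $\|e\|$ of $\tilde\eta$. Hence

$$\eta_t=\tilde\eta+tx,\qquad S(t)=\|e\|^2+(1-t^2)\|x\|^2.$$

In product coordinates $K_t$ is constant and $L_t=L_t^0\oplus I$, so the curvature factors in (8) cancel. Now (3) gives $p_{\rm dir}=1-G_{d,\nu}(F_0)$. Finally $F_1=F_0$, and $F_2=F_0$ under the stated linearity. Part (b) is proved in §S.2.

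Part (a) allows curved surfaces. An example is the test for block effects in a complete block design with mean $m(z_i;\lambda)+\psi_j$ and $\sum_j\psi_j=0$. The block contrasts are orthogonal to every change in the nonlinear response curve.

A cylinder over a flat surface is flat, so part (b) has the following consequence.

**Corollary 2.** *Under the assumptions of Theorem 2(b), if $\mathcal M_0$ is flat then $\mathcal M$ is flat near $\eta_0$. In particular, for any $n>p$, the directional test of the whole vector $\beta$ can agree with one of the three $F$-tests only if the mean surface is locally a plane.*

For instance, take $\eta_i=\lambda\exp(\psi z_i)$ with $\lambda>0$, $n\ge4$ and at least three distinct $z_i$. Here $\mathcal M_0$ is a half-line. The surface is nowhere flat, since $\eta$ and its first two $\psi$ derivatives are linearly independent. The directional test of $\psi$ therefore agrees with none of the three $F$-tests.

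## 4 Discussion

Exact uniformity of the directional $p$-value holds for every hypothesis in §2.1, whereas equivalence with the likelihood ratio test holds only for the three families in Theorem 1. Outside those families the two tests order the data differently, even conditionally on the nuisance estimate. The power of the directional test there needs separate study.

Some cases remain open. Theorem 1 does not cover alternatives with structured covariance matrices, and Proposition 2 treats only one class of nonlinear hypotheses. We have not proved Theorem 2(b) when $n-p\le p-d$. Theorem 2(a) is an identity between $p$-values, and does not assert that they are exactly uniform on a curved cylinder.

---

# Supporting Information

## S.1 Linear hypotheses

### S.1.1 Two algebraic facts

**Lemma 1.** *Let $A\in\mathcal S$. Assign to each nonzero eigenvalue of each $A_r$ a number of the same sign. There is an $M\in\mathcal U$ for which these numbers are the nonzero eigenvalues of the matrices $M_r^{-1}A_r$.*

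*Proof.* It suffices to treat one block. Write

$$A=\begin{pmatrix}0&C\\C^T&D\end{pmatrix},\qquad\Gamma=\begin{pmatrix}\Gamma_1&\Gamma_3\\0&\Gamma_2\end{pmatrix},$$

where $\Gamma_1^TX^TX\Gamma_1=I$ and $\Gamma_2$ is invertible. Then $M=(\Gamma\Gamma^T)^{-1}$ has corner $X^TX$, and $M^{-1}A$ is similar to $\Gamma^TA\Gamma$. The off-diagonal block of the latter is $\Gamma_1^TC\Gamma_2$, and its lower block is

$$\Gamma_2^TD\Gamma_2+\Gamma_3^TC\Gamma_2+\Gamma_2^TC^T\Gamma_3.$$

Let $s$ be the rank of $C$. By the singular value decomposition, we can give the off-diagonal block any nonzero diagonal entries $\gamma_1,\dots,\gamma_s$, with zeros elsewhere. The last $q-s$ columns of $\Gamma_2$ can be any basis of $\ker C$. Choose them to diagonalize $D$ on $\ker C$, with nonzero entries of prescribed magnitudes.

The matrix $\Gamma_3^TC\Gamma_2$ can be any matrix whose last $q-s$ columns vanish. So we can make the lower block diagonal, with arbitrary first $s$ entries $\delta_1,\dots,\delta_s$.

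Now $\Gamma^TA\Gamma$ is a direct sum of a diagonal matrix and the blocks $\left(\begin{smallmatrix}0&\gamma_i\\\gamma_i&\delta_i\end{smallmatrix}\right)$. Each such block can have any pair of eigenvalues of opposite signs. The signs match those of $A$ by Sylvester's law of inertia. ∎

The next lemma uses a standard argument for spaces of matrices of bounded rank; compare Flanders (1962).

**Lemma 2.** *Let $\mathcal A$ be a $d$-dimensional space of symmetric $k\times k$ matrices, each with at most one positive and at most one negative eigenvalue. Then either $\mathcal A\subset\{uv^T+vu^T:v\in\mathbb R^k\}$ for some $u$, or $d\le2$ and all the ranges lie in one plane. In both cases $d\le k$.*

*Proof.* If every member has rank at most one, then $d=1$ and the first alternative holds. Otherwise identify matrices with quadratic forms, and choose coordinates in which $x_1x_2\in\mathcal A$. Write any member as

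$$x_1m_1+x_2m_2+b(x_1,x_2)+b',$$

where $m_1,m_2$ are linear and $b'$ is quadratic in $x_3,\dots,x_k$.

Adding $t$ times this form to $x_1x_2$ gives a form of rank at most two. For small $t$, the Schur complement of its leading $2\times2$ block must vanish. This complement is $tb'-t^2m_1m_2+O(t^3)$, so $b'=0$ and $m_1m_2=0$. A real vector space is not a union of two proper subspaces, so we may suppose that $m_2=0$ throughout $\mathcal A$.

If $m_1$ and the coefficient of $x_2^2$ were both nonzero, the form would have rank three. Thus one of them vanishes throughout $\mathcal A$. If it is the coefficient, $x_1$ is a common factor. If it is $m_1$, all forms depend only on $(x_1,x_2)$, and $d\le2$ because $x_1^2+x_2^2$ is excluded. ∎

### S.1.2 Behaviour at the two ends of a ray

For a ray $\tilde M+tA$, $t>0$, let $p(t)$ be the directional $p$-value of the point indexed by $t$. It is (2) with $t$ as the lower limit in the numerator. Define the *index* of the ray by

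$$\chi=\lim_{t\uparrow t_{\max}}\{1+2\log p(t)/w(t)\}.$$

Suppose that the ray ends at a singular matrix $M^*$, and let $j_r=\dim\ker M_r^*$. With $\rho=t_{\max}-t$, equations (5) and (6) give

$$w(t)=-\Big(\sum_rj_rn_r\Big)\log\rho+O(1),$$

$$2\log p(t)=\Big\{2+\sum_rj_r(n_r-k_r-1)\Big\}\log\rho+O(1).$$

Therefore

$$\chi=\frac{\sum_rj_r(k_r+1)-2}{\sum_rj_rn_r}.\tag{S1}$$

If the ray is unbounded, every $a_i$ is positive. Then $w(t)\sim tc(A)$ and $\log p(t)\sim-tc(A)/2$, so $\chi=0$.

Under (a), all rays in a slice have the same index. By convexity, every boundary point of the slice is the end of one of these rays.

Next consider the line near the centre. Put $\pi_j=\sum_in_ia_i^j$ and $\zeta=\operatorname{sign}(t)\{2w(t)/\pi_2\}^{1/2}$. From (5),

$$t=\zeta+\frac{\pi_3}{3\pi_2}\zeta^2+O(\zeta^3).$$

By (6), $|t|^{d-1}h(t)\,dt$ is proportional to $|\zeta|^{d-1}e^{-\pi_2\zeta^2/4}\omega(\zeta)\,d\zeta$, where

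$$\omega(\zeta)=1+\Big\{\frac{(d+1)\pi_3}{3\pi_2}-\frac12\sum_i(k_i+1)a_i\Big\}\zeta+O(\zeta^2).$$

Under (a), the opposite rays give $w$ the same distribution. Thus $\omega(\zeta)/\omega(-\zeta)$ is constant for $\zeta>0$, and the constant is one by continuity at zero. Hence, at every centre and for every nonzero $A\in\mathcal A$,

$$2(d+1)\pi_3=3\pi_2\sum_i(k_i+1)a_i.\tag{S2}$$

### S.1.3 Bounding the rank

Assume (a). Suppose that some $A\in\mathcal A$ has two positive eigenvalues, belonging to groups $r$ and $r'$, which may be equal. Use Lemma 1 to choose three matrices $M$, keeping the negative eigenvalues of $M^{-1}A$ the same in all three. Arrange that the largest eigenvalue $\alpha$ is, respectively:

1. simple and in group $r$;
2. simple and in group $r'$;
3. double, with one copy from each of these groups.

The line $M+tA$ meets the boundary of its slice at $t=-1/\alpha$. The kernel dimensions there are the multiplicities of $\alpha$.

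If $A$ has a negative eigenvalue, the opposite end of the line has the same index in all three cases, by (S1). If it has none, each of the three slices contains an unbounded ray, of index zero. Either way the three slices have a common index, so

$$\frac{k_r-1}{n_r}=\frac{k_{r'}-1}{n_{r'}}=\frac{k_r+k_{r'}}{n_r+n_{r'}}.$$

This is impossible, since equality of the first two fractions makes both equal to $(k_r+k_{r'}-2)/(n_r+n_{r'})$. Applying the argument also to $-A$, we conclude that every member of $\mathcal A$ has at most one eigenvalue of each sign.

This argument also proves necessity in Proposition 1. Its assumption gives a common index to all rays in direction $-A$, and likewise to all rays in direction $A$. So $A$ again has at most one eigenvalue of each sign. Since $c=0$, equation (5) shows that both signs occur.

### S.1.4 Identifying the hypothesis

Suppose first that $\mathcal A$ involves one group, with block size $k$. Lemma 2 gives $d\le k$. Write the eigenvalues as $a_1\ge0\ge a_2$, allowing one to be zero. Equation (S2) factorizes as

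$$(a_1+a_2)\{3(d-k)(a_1^2+a_2^2)-(d+1)(a_1+a_2)^2\}=0.$$

If $a_1+a_2\ne0$, the expression in braces is negative. Therefore $a_1+a_2=0$ for every $A$. It follows that $c=0$ and that every nonzero member of $\mathcal A$ has rank two.

The first alternative in Lemma 2 now gives (i), as does the second when $d=1$. In the remaining case $d=2$ and the ranges lie in a plane. Choose a basis $u,v$ of the plane that is orthonormal for $\tilde M^{-1}$. The condition $\operatorname{tr}(\tilde M^{-1}A)=0$ then gives (ii).

Suppose instead that $\mathcal A$ involves several groups. A generic member has a nonzero block in each of them. By §S.1.3 there are exactly two such groups, and the two blocks have rank one and opposite signs.

The projection of $\mathcal A$ on either group therefore consists of matrices of rank at most one, so it has dimension one. If $d=2$, some member would have two positive eigenvalues. Thus $\mathcal A$ is spanned by $A=uu^T\oplus(-vv^T)$. Comparing the ends of a slice in (S1) gives

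$$(k_1-1)n_2=(k_2-1)n_1.\tag{S3}$$

By Lemma 1, any pair $a_1>0>a_2$ is realized by some $M$. If $n_1a_1+n_2a_2=c(A)$, this $M$ is the centre of its slice. So (S2), with $d=1$, holds on that half-line of pairs.

If $c(A)\ne0$, homogeneity extends the identity to an open cone, and hence to all $(a_1,a_2)$. The coefficients of $a_1^3$ would then give $4=3(k_1+1)$, which is impossible. Thus $c=0$.

Taking $(a_1,a_2)=(n_2,-n_1)$ in (S2) and using (S3), we find

$$4(n_2-n_1)=3\{(k_1+1)n_2-(k_2+1)n_1\}=6(n_2-n_1).$$

Hence $n_1=n_2$, and then $k_1=k_2$. This is (iii).

Finally, let $g=1$, let $c=0$, and suppose that all ranks are at most two. By (5), each nonzero member has one eigenvalue of each sign, so Lemma 2 gives (i) or (ii) as above. This completes the proof of Theorem 1. ∎

## S.2 Nonlinear regression

We prove Theorem 2(b). The method is to compare the two $p$-values when the $F$ statistic is close to zero, and then expand in the length of the residual.

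### S.2.1 A limiting identity

Place the origin at any point of $\mathcal M_0$ in a small connected neighbourhood of $\eta_0$. Locally $\mathcal M$ is the graph $\{u+f(u):u\in T\}$, where $f:T\to N$ is analytic, $f(0)=0$ and $Df(0)=0$.

Let $Q=D^2f(0)$ be the second fundamental form. For $\xi\in N$, write $f_\xi=\xi^Tf$ and $Q_\xi=\xi^TQ$, and let $Q^0_\xi$ be the restriction of $Q_\xi$ to $T_0$. For $x\in W$, let $C_x$ be the Hessian at zero of the $x$ component of $\mathcal M_0$, viewed as a graph over $T_0$.

Fix unit vectors $x\in W$ and $\xi\in N$, and a small $\delta>0$. Take $y=\delta\xi+\epsilon x$ and let $\epsilon\downarrow0$. The least squares fit has

$$\hat u=\epsilon(I-\delta Q_\xi)^{-1}x+O(\epsilon^2).$$

Let $\Omega$ be the $W\times W$ block of $(I-\delta Q_\xi)^{-1}$. Then $\mathrm{RSS}_1\to\delta^2$, the difference $\mathrm{RSS}_0-\mathrm{RSS}_1$ is $\epsilon^2x^T\Omega x+O(\epsilon^3)$, and the vector in the numerator of $F_2$ is $\epsilon\Omega x+O(\epsilon^2)$. So

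$$F_j\sim\frac{\nu\epsilon^2}{d\delta^2}\,x^T\Omega^jx,\qquad j=0,1,2.\tag{S4}$$

The space $\mathcal V$ tends to $T\oplus\langle\xi\rangle$, on which the linear system (7) is nonsingular. Thus $v/\epsilon\to-x$. With $s=\epsilon t$, the point $z_t$ tends to $\delta\xi+sx$. The limiting ingredients of (8), in graph coordinates, are

$$\begin{aligned}
S(s)&=\|\delta\xi-f(u)\|^2+\|u-sx\|^2-s^2,\\
K(s)&=\delta-f_\xi(u)+u^T\nabla f_\xi(u),\\
L(s)&=I+Df(u)^TDf(u)-\delta D^2f_\xi(u)+\textstyle\sum_if_i(u)D^2f_i(u),\\
L^0(s)&=I-\delta Q^0_\xi-sC_x.
\end{aligned}\tag{S5}$$

Here $u=u(s)$ is the small solution of

$$u-sx=Df(u)^T\{\delta\xi-f(u)\}.\tag{S6}$$

The convergence is uniform on $0\le s\le2\delta$, together with first derivatives. For small $\delta$, the function $S$ has a simple zero $s_{\max}$ near $\delta$. The integrals therefore converge as well, including when $\nu=1$.

Put $\Pi=K|L|^{-1/2}|L^0|^{1/2}$, and define

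$$I_*=\int_0^1t^{d-1}(1-t^2)^{\nu/2-1}dt,$$

$$I(\delta)=\frac1{\delta^dI_*}\int_0^{s_{\max}}s^{d-1}\Big\{\frac{S(s)}{\delta^2}\Big\}^{\nu/2-1}\frac{\Pi(s)}{\Pi(0)}\,ds.$$

Then $1-p_{\rm dir}\sim\epsilon^d/\{d\,\delta^dI_*I(\delta)\}$. By (S4),

$$G_{d,\nu}(F_j)\sim\frac{\epsilon^d(x^T\Omega^jx)^{d/2}}{d\,\delta^dI_*}.$$

Agreement with $F_j$ therefore requires

$$(x^T\Omega^jx)^{d/2}\,I(\delta)=1\tag{S7}$$

for all unit $x,\xi$ and all small $\delta>0$.

### S.2.2 Making a change of variables

From now on write $s=\delta t$. Let $E$ denote expectation for the density $t^{d-1}(1-t^2)^{\nu/2-1}/I_*$ on $(0,1)$. Its moments $\mu_m=E(t^m)$ satisfy

$$\mu_m/\mu_{m-2}=(d+m-2)/(d+\nu+m-2).$$

The functions $S/\delta^2$ and $\Pi(s)/\Pi(0)$ are analytic in $(\delta,t)$. Since $S(0)=\delta^2$ and $S'(0)=0$, the function $1-S/\delta^2$ is divisible by $t^2$. Suppose that, for some $m\ge2$,

$$S/\delta^2=1-t^2-2\delta^{m-1}\gamma t^m+O(\delta^m),$$

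$$\Pi(s)/\Pi(0)=1+\delta^{m-1}R(t)+O(\delta^m).$$

Substitute $\rho=(1-S/\delta^2)^{1/2}$, which ranges over $(0,1)$. Then $t=\rho\{1-\delta^{m-1}\gamma\rho^{m-2}+O(\delta^m)\}$, and

$$t^{d-1}dt=\rho^{d-1}\{1-(d+m-2)\delta^{m-1}\gamma\rho^{m-2}+O(\delta^m)\}\,d\rho.$$

The remainders are uniform in $\rho$. It follows that

$$I(\delta)=1+\delta^{m-1}\{E\,R(t)-(d+m-2)\mu_{m-2}\gamma\}+O(\delta^m).\tag{S8}$$

### S.2.3 The curvature terms

Put $b=x^TQ_\xi x$. Equation (S6) gives $u=sx+O(\delta^2)$. From (S5),

$$S=\delta^2-s^2-\delta s^2b+O(\delta^4),\qquad K=\delta+s^2b/2+O(\delta^3),$$

$$\frac{|L(s)|}{|L(0)|}=1+O(\delta^2),\qquad\frac{|L^0(s)|}{|L^0(0)|}=1-s\operatorname{tr}C_x+O(\delta^2).$$

Also $x^T\Omega^jx=1+j\delta b+O(\delta^2)$. Apply (S8) with $m=2$ and $\gamma=b/2$. The coefficient of $\delta$ in (S7) gives

$$\{d(j-1)+\mu_2\}\,b-\mu_1\operatorname{tr}C_x=0.$$

The factor in braces is nonzero, because $0<\mu_2<1$. Replacing $\xi$ by $-\xi$ shows that $b=0$ and $\operatorname{tr}C_x=0$. By polarization, $Q$ vanishes on $W\times W$.

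For a given $x$, the space $Q(x,T)=Q(x,T_0)$ now has dimension at most $p-d$. Since $p-d<\nu$, we can choose a unit $\xi\in N$ orthogonal to it. This is the only use of the dimension assumption.

For this $\xi$ we have $Q_\xi x=0$, so $\Omega x=x$. Moreover $f(sx)=O(s^3)$, and (S6) gives $u=sx+O(\delta^3)$. Let $\gamma$ be the coefficient of $s^3$ in $f_\xi(sx)$. Then

$$\begin{aligned}
S&=\delta^2-s^2-2\delta s^3\gamma+O(\delta^5),\\
K&=\delta+2s^3\gamma+O(\delta^4),\\
\log\frac{|L(s)|}{|L(0)|}&=s^2\|Q(x,\cdot)\|^2-\delta s\operatorname{tr}\{D^3f_\xi(0)[x]\}+O(\delta^3),\\
\log\frac{|L^0(s)|}{|L^0(0)|}&=-\tfrac12s^2\operatorname{tr}C_x^2-\delta s\operatorname{tr}(Q_\xi^0C_x)+O(\delta^3),
\end{aligned}$$

where the matrix norm is the Frobenius norm.

Apply (S8) with $m=3$, and average the resulting equations for $x$ and $-x$, using the same $\xi$. The terms odd in $x$ cancel, leaving

$$\mu_2\{\tfrac12\|Q(x,\cdot)\|^2+\tfrac14\operatorname{tr}C_x^2\}=0.$$

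Since $C_x$ is symmetric, $Q(x,\cdot)=0$ and $C_x=0$. This holds for every $x\in W$, at every point of our neighbourhood in $\mathcal M_0$.

Differentiate a smooth section $x$ of $W$ in a direction $a\in T_0$. The derivative has $N$ component $Q(x,a)=0$ and $T_0$ component $-C_xa=0$. Hence $W$ is a fixed subspace, and $\mathcal M_0$ lies locally in a translate of $W^\perp$.

### S.2.4 The higher-order terms

In graph coordinates, write

$$f(a+x)=f(a)+f^*(a,x),\qquad a\in T_0,\quad x\in W.$$

The surface $\mathcal M_0$ is the part of the graph with $x=0$. It remains to prove that $f^*=0$.

Since $W$ is tangent to $\mathcal M$ along $\mathcal M_0$, we have $Df(a)x=0$. The vector $D^2f(a)[x,x]$ lies in $N$. It is also tangent to $\mathcal M$ at $a+f(a)$, because the second fundamental form there vanishes on $W\times W$. No nonzero vector of $N$ is tangent to a graph over $T$, so this vector is zero. Thus $f^*=O(\|x\|^3)$.

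The length of $f^*(a,x)$ is comparable with the distance from $a+f(a)+x$ to $\mathcal M$. Its order of vanishing in $x$, at a given point of $\mathcal M_0$, therefore does not depend on the choice of graph coordinates.

Suppose that $f^*$ is not identically zero. By analyticity this order is finite somewhere. Let $m\ge3$ be its minimum over the neighbourhood, and move the origin to a point attaining it. Then $f^*=O(\|x\|^m)$, and for some unit $\xi\in N$,

$$\xi^Tf^*(0,x)=\gamma(x)+O(\|x\|^{m+1}),$$

where $\gamma$ is a nonzero homogeneous polynomial of degree $m$ on $W$.

For unit $x$ we have $Df(sx)=O(s^{m-1})$, so (S6) gives $u=sx+O(\delta^m)$. Substitution in (S5) gives

$$\begin{aligned}
S&=\delta^2-s^2-2\delta s^m\gamma(x)+O(\delta^{m+2}),\\
K&=\delta+(m-1)s^m\gamma(x)+O(\delta^{m+1}),\\
L(s)&=L(0)-\delta s^{m-2}\{0\oplus D^2\gamma(x)\}+O(\delta^m).
\end{aligned}$$

Here $L(0)=I+O(\delta)$, the matrix $L^0$ is constant, and $\Omega=I$. Write $\Delta$ for the Laplacian on $W$. Equations (S7) and (S8) yield

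$$(m-1)\mu_m\gamma+\tfrac12\mu_{m-2}\Delta\gamma-(d+m-2)\mu_{m-2}\gamma=0$$

on the unit sphere. By homogeneity,

$$\|x\|^2\Delta\gamma=\kappa\gamma,\qquad\kappa=2(d+m-2)\Big(1-\frac{m-1}{d+\nu+m-2}\Big).$$

In particular, $0<\kappa<2(d+m-2)$.

Every homogeneous polynomial of degree $m$ is a sum of terms $\|x\|^{2i}H_{m-2i}(x)$, with $0\le2i\le m$ and $H_l$ harmonic and homogeneous of degree $l$ (Stein and Weiss, 1971, Ch. IV, §2). On such a term, $\|x\|^2\Delta$ acts as multiplication by $2i(2m-2i+d-2)$. This is zero for $i=0$ and at least $2(d+m-2)$ for $i\ge1$.

Thus $\kappa$ is not an eigenvalue of $\|x\|^2\Delta$, contradicting $\gamma\ne0$. Hence $f^*=0$, and $\mathcal M$ coincides with $\mathcal M_0+W$ near $\eta_0$. This proves Theorem 2(b). ∎
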